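# Gibbs-preserving splitting methods of every order for the underdamped Langevin diffusion in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $r$ we construct a Metropolis-adjusted splitting method for the underdamped Langevin diffusion that preserves the Gibbs measure exactly. A step evaluates the potential once, and uses a number of gradients and Gaussian vectors that depends only on $r$. Suppose that the force and its derivatives grow polynomially in the maximum norm, and that the coordinates of the diffusion have bounded moments. Then, in dimension $d$ and with step size $h$, the whole numerical trajectory on $[0,T]$ is within $C\,d\,T h^r$ in total variation of the diffusion observed on the same grid. The constant depends only on $r$ and the assumed bounds. For a fixed potential, an equilibrium start and an exponential moment condition on the local Lipschitz constant, the same method has strong order $7/2$.

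## 1. Introduction

Consider a particle in $\mathbb R^d$ whose position and momentum $X=(Q,P)$ obey

$$dQ_t=P_t\,dt,\qquad dP_t=f(Q_t)\,dt-P_t\,dt+\sqrt2\,dW_t,\qquad f=-\nabla U.\tag{1}$$

Any other friction and temperature reduce to these by rescaling $t,Q,P$ and $U$. We assume that $U$ is smooth, that $U(q)\to\infty$ as $|q|\to\infty$, and that $e^{-U}$ is integrable. Then (1) has a global solution and preserves the Gibbs measure

$$\pi(dq\,dp)\propto \exp\big(-U(q)-\tfrac12|p|^2\big)\,dq\,dp .$$

Foster [1] obtained a third order method by driving (1) with a piecewise linear imitation of the cubic approximation of $W$ from [2], and then applying a symplectic solver. This led to the shifted ODE method [3] and to QUICSORT [4], whose Wasserstein bias is $O(d^{3/2}h^3)$ for smooth strongly convex $U$. The first two open questions in [1] concern the accuracy of the stationary distribution and the use of such methods in Bayesian statistics, where $d$ is large.

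A Metropolis test removes the bias [5], but it restricts the choice of integrator, and rejections disturb the dynamics. Bou-Rabee and Vanden-Eijnden [6] proved strong order one for a Metropolized discretization of (1). In the overdamped case, Fathi and Stoltz [7] reached strong order one, and order two for transport coefficients. A more accurate Hamiltonian solver lowers the rejection rate, but does not by itself raise the dynamical order (see [7] and [8, Section 6]).

Rejection sampling on path space [9] offers another route. For well-conditioned log-concave targets it needs $\widetilde O(d^{1/3})$ queries, or $\widetilde O(d^{1/5})$ with a third derivative bound. It requires less smoothness than we do and depends better on the accuracy, but its cost is random and its clipped kernel is approximate.

We show that exact invariance is compatible with every order of dynamical accuracy, with a fixed number of gradients per step and an error linear in $d$.

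The usual Ornstein–Uhlenbeck step rotates $p$ with a Gaussian vector and then discards that vector. It cannot be run backwards, whereas real splittings of order above two need backward steps in general [10]. We therefore keep the Gaussian vectors until the end of the step. Write

$$y=(q,z_0,\dots,z_m),\qquad z_0=p,\qquad H(y)=U(q)+\tfrac12\sum_k|z_k|^2,$$

and let $R$ change the sign of $z_0$.

**Definition 1 (Splitting with a Gaussian reservoir).** A *word* is a finite composition of the maps

$$A_k(t):q\mapsto q+tz_k,\qquad B_k(t):z_k\mapsto z_k+tf(q),\qquad O(S):z_j\mapsto\sum_kS_{jk}z_k,$$

where $t\in\mathbb R$ and $S$ is an orthogonal matrix of size $m+1$. Given a word $J_h$, one step from $\widehat X_n=(q,p)$ is as follows.

1. Draw independent $z_1,\dots,z_m\sim N(0,I_d)$ and a fair sign $\pm$.
2. Compute $y'=J_h^{\pm1}(y)$.
3. With probability $\min(1,e^{H(y)-H(y')})$, set $\widehat X_{n+1}=(q',-z_0')$. Otherwise set $\widehat X_{n+1}=(q,-p)$.

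Let $\|\cdot\|$ denote the maximum norm and the norms it induces on multilinear maps. We use two assumptions, each for all $k\ge0$.

- **(A1)** $\|\nabla^kf(q)\|\le L_k(1+\|q\|)^{L_k}$ for all $q$.
- **(A2)** Every coordinate of the diffusion satisfies $\mathbb E|X_t^i|^k\le L_k$ for $0\le t\le T$.

Neither requires convexity. Section 7 verifies them, uniformly in $d$, for interacting double wells and for sparse logistic regression.

**Theorem 2 (Exact invariance at every order).** *For each integer $r\ge1$ there are an integer $m$ and words $(J_h)_{h>0}$ of a common length, all independent of $U$ and $d$, with the following properties. Let $\widehat X_0=X_0$ and $T\in h\mathbb N$.*

*(a) For every $h$, the chain preserves $\pi$. Its kernel followed by a momentum flip is $\pi$-reversible.*

*(b) Under (A1) and (A2),*

$$\mathrm{TV}\Big((\widehat X_n)_{nh\le T},\,(X_{nh})_{nh\le T}\Big)\le C\,d\,T\,h^r,$$

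*where $C$ depends only on $r$ and $(L_k)$.*

*(c) Assume (A1), $X_0\sim\pi$, and $|f(q)-f(q')|\le(\ell(q)+\ell(q'))|q-q'|$, where $\ell\ge0$ and both $|q|$ and $e^{\ell}$ have all moments under $\pi$. Let $z_1,\dots,z_4$ be the Wiener integrals defined in Section 2, and let the other random inputs be independent of $W$. Then*

$$\mathbb E\Big[\max_{nh\le T}|\widehat X_n-X_{nh}|^2\Big]^{1/2}\le C_{r,U,T}\,h^{7/2}.$$

Here TV is the total variation distance between laws. By (b), for $T\ge1$, a trajectory that can be coupled to *equal* an exact one with probability $1-\delta$ costs $O\big(T(dT/\delta)^{1/r}\big)$ evaluations. We have not optimized the length of the words, and we make no claim about their efficiency at moderate accuracy.

The construction has three stages.

1. Approximate the trajectory of the free particle by a cubic. This gives an ODE that conserves $H$ and volume.
2. Correct its law, order by order, with further flows that conserve $H$ and volume.
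3. Replace the composition of these flows by a word.

We use several known ideas. Friction is represented by a conservative bath, as in [11]. Accuracy is sought in law and realized by coupling, as in [12]. Our diagrams are related to exotic aromatic series [13], and Lemma 4 is analogous to the exactness of the aromatic bicomplex [14]. We also use Hutchinson's trace estimator [15], Moser's flow argument [16] and step halving in the manner of [17].

## 2. Cubic approximation of the free particle

Put $\varepsilon=\sqrt h$ and $\overline W_s=\varepsilon^{-1}W_{hs}$ for $s\in[0,1]$. In Sections 2–5, $O(\varepsilon^n)$ refers to Taylor series in $\varepsilon$. These statements are algebraic, and hold for every smooth $U$ and every $d$.

For $v=(v^0,\phi)\in\mathbb R\oplus L^2[0,1]$, let $Z(v)=v^0p+\int_0^1\phi\,d\overline W$. When $f=0$, the momentum at time $hs$ is $\Pi_s=Z(e(s))$, where

$$e(s)=\big(e^{-hs},\ \sqrt{2h}\,e^{-h(s-\cdot)}\mathbf 1_{[0,s]}\big),\qquad c(u,s):=\langle e(u),e(s)\rangle=e^{-h|u-s|}.$$

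Integrating $d\Pi+h\Pi\,ds=\sqrt{2h}\,d\overline W$ against a smooth $\phi$ gives

$$\sqrt{2h}\,(0,\phi)=\phi(1)e(1)-\phi(0)e(0)+\int_0^1(h\phi-\phi')\,e\,ds.\tag{2}$$

Hence the five-dimensional space $\mathcal V=\mathbb R\oplus\mathrm{span}\{1,s,s^2,e^{hs}\}$ is spanned by $e(0)$, $e(1)$ and $\int s^ke(s)\,ds$ for $k=0,1,2$.

Let $\phi_1,\dots,\phi_4$ be the Gram–Schmidt orthonormalization of

$$1,\quad s,\quad s^2,\quad h^{-3}\big(e^{hs}-1-hs-\tfrac12h^2s^2\big).$$

These functions are smooth in $(s,h)$, including at $h=0$. We use the basis $v_0=(1,0)$, $v_k=(0,\phi_k)$ of $\mathcal V$, and set $z_k=Z(v_k)$. Then $z_0=p$, and $z_1,\dots,z_4$ are independent standard Gaussian vectors for every $h$. The first three are multiples of the increment and the two time areas used in [1].

Let $\widehat e(s)=\sum_k\widehat e_k(s)v_k$ be the quadratic polynomial with

$$\int_0^1s^k\,\widehat e(s)\,ds=\int_0^1s^k\,e(s)\,ds\qquad(k=0,1,2).$$

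Let $F$ be the flow from $s=0$ to $s=1$ of

$$\frac{dq}{ds}=h\sum_{k=0}^4\widehat e_k(s)z_k,\qquad \frac{dz_k}{ds}=h\,\widehat e_k(s)f(q).\tag{3}$$

This flow conserves $H$ and volume.

**Theorem 3 (A reversible ODE with local error $O(h^4)$).** *There is an orthogonal matrix $S$ acting on $(z_0,\dots,z_4)$, smooth in $\varepsilon\ge0$, such that $S\circ F$ is an involution and the $(q,p)$ components of $R\circ S\circ F$ equal $X_h+O(\varepsilon^8)$.*

**Proof.** Since $c(1-u,1-s)=c(u,s)$, the rule $\tau e(s)=e(1-s)$ defines an isometric involution. It preserves $\mathcal V$, and $\tau\widehat e(s)=\widehat e(1-s)$. With $\psi(s)=\phi(1-s)$, equation (2) gives

$$\tau(0,\phi)=-(0,\psi)+\sqrt{2h}\int_0^1\psi\,e\,ds .$$

Also $\tau v_0=e(1)$, so the matrix of $\tau$ is smooth in $\varepsilon$. Take $S=-\tau$. If $(q(s),z(s))$ solves (3), so does $(q(1-s),Sz(1-s))$. Thus $S\circ F$ is an involution.

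In rescaled time, the diffusion satisfies

$$Q_t=q+h\int_0^t\Pi_s\,ds+h^2\int_0^t\!\!\int_0^uc(u,s)f(Q_s)\,ds\,du,\qquad P_1=\Pi_1+h\int_0^1c(1,s)f(Q_s)\,ds.$$

The position $\widehat Q$ in (3) satisfies the first equation with $\widehat\Pi=Z(\widehat e)$ and $\widehat c(u,s)=\langle\widehat e(u),\widehat e(s)\rangle$. The output momentum is

$$\widehat P=\Pi_1+h\int_0^1\langle e(1),\widehat e(s)\rangle f(\widehat Q_s)\,ds .$$

Projection onto quadratics is bounded in the supremum norm, so

$$\widehat c-c=O(h),\qquad\langle e(1),\widehat e(s)\rangle=c(1,s)+O(h^3).$$

The function $\widehat c-c$ is symmetric with integral zero. Its integral over $\{s<u\}$ therefore vanishes too.

Put $\delta_t=h\int_0^t(\widehat\Pi-\Pi)\,ds$. Then $\delta=O(\varepsilon^3)$, and the moment conditions give

$$\delta_1=\int_0^1\delta_s\,ds=\int_0^1s\,\delta_s\,ds=0.\tag{4}$$

We have $\widehat Q-Q=\delta+O(h^3)$ and $Q_s=q+hsp+O(\varepsilon^3)$. Hence

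$$f(\widehat Q_s)-f(Q_s)=\big(\nabla f(q)+hs\nabla^2f(q)[p]\big)\delta_s+O(h^3).$$

Since $c(1,s)=1-h(1-s)+O(h^2)$, equation (4) yields $\widehat P-P_1=O(h^4)$. Finally,

$$\widehat Q_1-Q_1=h^2\iint_{s<u}(\widehat c-c)\big(f(\widehat Q_s)-f(q)\big)+h^2\nabla f(q)\int_0^1(1-s)\delta_s\,ds+O(\varepsilon^9),$$

which is $O(h^4)$. $\square$

## 3. Vector fields that preserve the Gibbs measure

A *diagram* is a finite connected multigraph with at least one edge, in which some vertices of degree one are marked. A mark is either "terminal" or the name of a vector variable. To evaluate a diagram, place $\nabla^jU(q)$ at each unmarked vertex of degree $j$, place the variables at their vertices, and contract along the edges. Terminals are free indices, so zero, one or two terminals give a scalar, a vector or a matrix. An edge between two terminals is $I_d$.

A *tree* is a diagram without cycles. We use the same names for finite linear combinations whose coefficients do not depend on $U$ or $d$. We need three facts.

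- **(D1)** Differentiation, substitution of a vector diagram for a variable, and contraction of terminals all produce diagrams. The one exception is that closing a single edge gives the constant $d$. Flows of tree vector fields, and their compositions, have trees as Taylor coefficients.
- **(D2)** Joint cumulants of scalar trees in Gaussian variables are diagrams, with the same exception. Indeed, they are sums over the Wick pairings that connect all the factors [18].
- **(D3)** Every diagram is the mean of a tree. Choose a spanning tree, cut each remaining edge, and attach one new random vector to both cut ends. Any independent centred vectors with covariance $I_d$ will do.

Label the blocks of $y$ by $i\in\{q,0,1,\dots\}$, where block $0$ is also called $p$. Let $\partial_{i\alpha}$ be the derivative in coordinate $\alpha$ of block $i$. Put

$$\partial^*_{i\alpha}=(\partial_{i\alpha}H)-\partial_{i\alpha},\qquad \nabla^*Y=\sum_{i,\alpha}\partial^*_{i\alpha}Y_{i\alpha}.$$

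A vector field $Y$ preserves $e^{-H}dy$ exactly when $\nabla^*Y=0$. For a matrix diagram $M$, the field

$$\mathrm{curl}_{ij}(M)=\sum_{\alpha,\beta}\Big((\partial^*_{j\beta}M_{\alpha\beta})\,\partial_{i\alpha}-(\partial^*_{i\alpha}M_{\alpha\beta})\,\partial_{j\beta}\Big)$$

has this property, because the operators $\partial^*$ commute.

**Lemma 4 (Invariant fields are curls).** *Let $b=(b_q,b_p)$ be a pair of vector diagrams in $(q,p)$ with $\nabla^*b=0$ for all $U$ and $d$. Then $b$ is a finite sum of curls.*

**Proof.** The degree of a diagram is its number of non-terminal vertices. This equals its homogeneity under $(U,p)\mapsto(\lambda U,\lambda p)$. We induct on the largest degree $n$ in $b$. There are no vector diagrams of degree zero.

The vector $g=(\nabla U(q),p)$ can be varied independently of the higher derivatives of $U$ at $q$. Let $b^{(k)}$ be the part of $b$ with degree $n$ overall and degree $k$ in $g$. We have $\nabla^*b=g\cdot b-\operatorname{div}b$, and the divergence has degree at most $n$. Therefore $g\cdot b^{(k)}=0$.

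Differentiating this in $g$, and using Euler's identity, gives

$$(\partial_gb^{(k)})^{\mathsf T}g=-b^{(k)},\qquad(\partial_gb^{(k)})\,g=k\,b^{(k)}.$$

Set $M=\sum_k\partial_gb^{(k)}/(k+1)$. Its four blocks $M_{ij}$ are matrix diagrams of degree $n-1$, and $(M-M^{\mathsf T})g=\sum_kb^{(k)}$. Moreover,

$$\sum_{i,j\in\{q,p\}}\mathrm{curl}_{ij}(M_{ij})=(M-M^{\mathsf T})g-\operatorname{div}(M-M^{\mathsf T}).$$

Subtracting this from $b$ preserves $\nabla^*b=0$ and lowers the degree. $\square$

A curl generally involves traces of derivatives of $U$, and conserves neither energy nor volume. The next lemma removes both problems. Let $\mathfrak g$ consist of the Lie polynomials, with coefficients independent of $U$ and $d$, in

$$A_k=z_k\cdot\nabla_q,\qquad B_k=f(q)\cdot\nabla_k,\qquad O_{jk}=z_j\cdot\nabla_k-z_k\cdot\nabla_j .$$

Its elements are divergence-free tree fields.

**Lemma 5 (Conservative lifts).** *For every finite sum $Y$ of curls there is $V\in\mathfrak g$, involving finitely many new variables, such that $VH=0$ and*

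$$\mathbb E_{\rm new}[V\varphi]=Y\varphi$$

*for all smooth functions $\varphi$ of the old variables. The new variables are averaged as independent standard Gaussians.*

**Proof.** We first claim that $\theta\cdot\nabla_a\in\mathfrak g$ for every tree $\theta=\nabla^kf[\theta_1,\dots,\theta_k]$ that does not contain $z_a$. If $\theta_l$ is a variable, let $c_l$ be its index. Otherwise let $c_l$ be a new index. Then

$$[A_{c_1},[\dots,[A_{c_k},B_a]\dots]]=\nabla^kf[z_{c_1},\dots,z_{c_k}]\cdot\nabla_a .$$

For each new index, $\theta_l\cdot\nabla_{c_l}$ lies in $\mathfrak g$ by induction on the size of the tree. Bracketing with it substitutes $\theta_l$ for $z_{c_l}$. This proves the claim.

It suffices to treat $Y=\mathrm{curl}_{ij}(M)$. By (D3), $M$ is the mean of a matrix tree $\widetilde M$. Take two further new indices $a,b$ and set

$$\Omega=(\widetilde Mz_b)\cdot\nabla_a-(\widetilde M^{\mathsf T}z_a)\cdot\nabla_b,$$

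$$K=z_a\cdot\nabla_i-\nabla_iH\cdot\nabla_a,\qquad K'=z_b\cdot\nabla_j-\nabla_jH\cdot\nabla_b.$$

The field $\Omega$ lies in $\mathfrak g$ by the claim, with any multiple of $I_d$ in $\widetilde M$ supplied by $O_{ba}$. The field $K$ is $A_a+B_a$ or $O_{ai}$, and similarly for $K'$. All three annihilate $H$, and hence so does

$$V=[K,[K',\Omega]]=KK'\Omega-K\Omega K'-K'\Omega K+\Omega K'K .$$

Apply this to $\varphi$ and average over $z_a,z_b$. The first term is zero. The last has mean zero, since $\Omega$ generates rotations of $(z_a,z_b)$. For the other two,

$$\Omega K'\varphi=-z_a\cdot\widetilde M\nabla_j\varphi,\qquad \Omega K\varphi=z_b\cdot\widetilde M^{\mathsf T}\nabla_i\varphi .$$

If $v$ does not depend on $z_a$, the mean of $K(z_a\cdot v)$ is $-\nabla_i^*v$. The mean of $V\varphi$ is therefore

$$\nabla_j^*(\widetilde M^{\mathsf T}\nabla_i\varphi)-\nabla_i^*(\widetilde M\nabla_j\varphi)=\mathrm{curl}_{ij}(\widetilde M)\varphi .$$

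Averaging the remaining new variables replaces $\widetilde M$ by $M$. $\square$

## 4. Approximation of the diffusion by conservative ODEs

Let $\mathcal L$ be the generator of (1), and let $\exp(tV)$ denote the Taylor series of the flow of $V$.

**Theorem 6 (The exact law to all orders).** *There are fields $V_i\in\mathfrak g$ with $V_iH=0$, and integers $\kappa_i\ge8$ tending to infinity, such that the formal map*

$$J=S\circ F\circ\exp(\varepsilon^{\kappa_1}V_1)\circ\exp(\varepsilon^{\kappa_2}V_2)\circ\cdots$$

*satisfies, for both signs and every smooth function $\varphi$ of $x=(q,p)$,*

$$\mathbb E\,\varphi(RJ^{\pm1}y)=\sum_{k\ge0}\frac{h^k}{k!}\mathcal L^k\varphi(x).\tag{5}$$

*The expectation is over $z_1,z_2,\dots$, and only finitely many of these occur at each order.*

**Proof.** The right side of (5) is the expansion of $\mathbb E\varphi(X_h)$; see [19].

Let $\mu$ be the product of $e^{-U}dq$ and the standard Gaussian laws of $z_0,z_1,\dots$. Each factor of $J$ conserves $H$ and volume. So $J$ and its partial products satisfy, coefficient by coefficient,

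$$\int\chi\circ J\,d\mu=\int\chi\,d\mu.\tag{6}$$

Here $\chi$ is smooth, compactly supported in $q$, and has derivatives of polynomial growth in $z$.

To a step $(q,p)\mapsto(q',p')$ associate the *scaled increment*

$$w=(w_q,w_p)=\big(\varepsilon^{-3}(q'-q-hp'),\ \varepsilon^{-1}(p'-p)\big).$$

For the diffusion this is a power series $w^*$ with constant term

$$\sqrt2\Big(-\int_0^1s\,d\overline W_s,\ \overline W_1\Big)=\Lambda(z_1,z_2),$$

where $\Lambda$ is an invertible $2\times2$ matrix of scalars. If $J$ is any partial product with all $\kappa_i\ge8$, Theorem 3 shows that the scaled increment of $R\circ J$ satisfies

$$w_q-w_q^*=O(\varepsilon^5),\qquad w_p-w_p^*=O(\varepsilon^7).\tag{7}$$

Put $\Gamma(\xi)=\log\mathbb Ee^{\xi\cdot w}$, and define $\Gamma^*$ from $w^*$ in the same way. By Picard iteration, the coefficients of $w^*$ are time integrals of trees in $p$ and values of $\overline W$. By (D1) and (D2), each coefficient of $\Gamma$ and $\Gamma^*$ is therefore a scalar diagram in $p,\xi_q,\xi_p$.

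*Step 1: the effect of one more factor.* Let $Y$ be a sum of curls, let $V$ be its lift, and let $\kappa\ge8$. Replacing $J$ by $J\circ\exp(\varepsilon^\kappa V)$ changes $w$ to

$$w+(\varepsilon^{\kappa-3}V_q,\ \varepsilon^{\kappa-1}V_p)+O(\varepsilon^\kappa).$$

Since $2(\kappa-3)\ge\kappa$, and $w$ does not contain the new variables, $\Gamma$ increases by

$$\frac{\mathbb E\big[e^{\xi\cdot w}\big(\varepsilon^{\kappa-3}\xi_q\cdot Y_q+\varepsilon^{\kappa-1}\xi_p\cdot Y_p\big)\big]}{\mathbb Ee^{\xi\cdot w}}+O(\varepsilon^\kappa).\tag{8}$$

*Step 2: the induction.* Suppose that, for some $n\ge5$,

$$\Gamma^*-\Gamma=\varepsilon^{n-2}\,\xi_q\cdot(b_q+\varepsilon v)+\varepsilon^n\big(\xi_p\cdot b_p+\Delta(\xi)\big)+O(\varepsilon^{n+1}).\tag{9}$$

Here $b_q,b_p$ are vector diagrams and $v$ is a series, none containing $\xi$, while every term of $\Delta$ has degree at least two in $\xi$. By (7), this holds with $n=5$ for $J=S\circ F$. We add finitely many factors to obtain (9) with $n+1$.

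We first remove $b=(b_q,b_p)$. The unscaled increment is $(hp+\varepsilon^3(w_q+w_p),\ \varepsilon w_p)$, which is $O(\varepsilon)$. By (9), the error in its mean is $\varepsilon^{n+1}b+O(\varepsilon^{n+2})$. The errors in its higher cumulants, and thus in its higher moments, are $O(\varepsilon^{n+2})$. Hence

$$\mathbb E\varphi(X_h)-\mathbb E\varphi(RJy)=\varepsilon^{n+1}\,b\cdot\nabla\varphi+O(\varepsilon^{n+2}).$$

For compactly supported $\varphi$, the left side has $\mu$-integral zero, by (6) and $\int\mathcal L\varphi\,d\mu=0$. So $\nabla^*b=0$, and Lemma 4 applies.

If $n\le6$, then $b=0$ by (7). If $n\ge7$, use (8) with $Y=b$ and $\kappa=n+1$. As $b$ is not random, this adds

$$\varepsilon^{n-2}\xi_q\cdot b_q+\varepsilon^n\xi_p\cdot b_p+O(\varepsilon^{n+1})$$

to $\Gamma$.

We next remove $\Delta$. Put $\zeta=\Lambda^{\mathsf T}\xi$ and $z=(z_1,z_2)$. Selecting two $\xi$-vertices in each diagram writes $\Delta$ as a sum of terms

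$$\xi_i\cdot M(\zeta)\zeta_k,\qquad i\in\{q,p\},\quad k\in\{1,2\},$$

with $M$ a matrix diagram. We choose $i=q$ whenever the diagram contains $\xi_q$. For $n\le6$, (7) gives $\Delta(0,\xi_p)=0$, so only $i=q$ is needed.

Let $M^\circ(z)=\mathbb E\,M(z+\sqrt{-1}\,z')$, where the mean is over an independent copy $z'$ of $z$. This is a real matrix diagram, and $\mathbb E[M^\circ(z)e^{\zeta\cdot z}]=M(\zeta)e^{|\zeta|^2/2}$. For $Y=\mathrm{curl}_{ik}(M^\circ)$, Gaussian integration by parts gives

$$\mathbb E[Y_i\,e^{\zeta\cdot z}]=M(\zeta)\zeta_k\,e^{|\zeta|^2/2}.$$

The only other component of $Y$ is in block $k$. Take $\kappa=n+3$ if $i=q$, and $\kappa=n+1$ if $i=p$. In both cases $\kappa\ge8$, and (8) adds $\varepsilon^n\xi_i\cdot M(\zeta)\zeta_k+O(\varepsilon^{n+1})$.

This completes the induction. The infinite product has $\Gamma=\Gamma^*$, which is (5) for the sign $+$.

*Step 3: the inverse.* Let $\varphi,\psi$ be smooth compactly supported functions of $x$. By (6) and the case just proved,

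$$\int\psi(y)\,\varphi(RJ^{-1}y)\,d\mu=\int\psi(Jy)\,\varphi(Ry)\,d\mu=\int(\varphi\circ R)\;e^{h\mathcal L}(\psi\circ R)\,d\mu .$$

The adjoint of $\mathcal L$ is its conjugate by $R$, so the last integral equals $\int\psi\,e^{h\mathcal L}\varphi\,d\mu$. As $\psi$ is arbitrary, (5) holds for the sign $-$. $\square$

Since $S\circ F$ is an involution and all $\kappa_i\ge8$, both signs also give

$$(RJ^{\pm1}y)_{q,p}=X_h+O(\varepsilon^8).\tag{10}$$

## 5. Discretization of the conservative ODEs

**Theorem 7 (Realization by a word).** *For every $N$ there are words $J_h$ of a common length, independent of $U$ and $d$, with $J_h^{\pm1}=J^{\pm1}+O(\varepsilon^N)$. Their coefficients are smooth functions of $\varepsilon^{1/D}$ for some integer $D$.*

**Proof.** The vector field in (3) is $h\sum_k\widehat e_k(s)(A_k+B_k)$. By the Magnus and Baker–Campbell–Hausdorff formulae,

$$J=S\circ\exp\Big(\sum_{j=1}^{N-1}\varepsilon^jY_j\Big)+O(\varepsilon^N),\qquad Y_j\in\mathfrak g .$$

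Write each $Y_j$ as a combination of iterated brackets of generators. Introduce a separate letter for every occurrence of a generator. In a bracket of length $l$ in $Y_j$, give each letter the weight $j/l$.

The free Lie algebra on these letters, modulo brackets of weight at least $N$, is finite-dimensional and nilpotent. By Chow's theorem [20, Chapter 7], each element of its group is a finite product of exponentials of multiples of letters.

Factor $\exp(\sum_jY_j)$ in this way. Then apply the automorphism that multiplies each letter of weight $a$ by $\varepsilon^a$, and substitute the vector fields for the letters. Their flows are the maps of Definition 1. Composing with $O(S)$ gives $J_h$, and inversion gives the statement for $J_h^{-1}$. $\square$

We take these words with $N=\max(2r+6,\,73)$. They involve finitely many variables $z_0,\dots,z_m$.

**Proof of Theorem 2(a).** Words preserve volume. So $(y,\pm)\mapsto(J_h^{\pm1}y,\mp)$ is a volume-preserving involution, and its Metropolis kernel is reversible for $e^{-H}dy$ times a fair sign. Averaging over the reservoir and the sign gives a $\pi$-reversible kernel on $(q,p)$. Our method is this kernel followed by $R$, which also preserves $\pi$. $\square$

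## 6. Error estimates

In this section $C$ depends only on $r$ and $(L_k)$, except in the proof of (c). Let $\mathsf M$ be one plus the largest maximum norm of the inputs, namely $x$, the Gaussian vectors and, when present, the path $\overline W$.

**Lemma 8 (Taylor bounds in the maximum norm).** *Assume (A1) and $\varepsilon\le1$.*

1. *A fixed vector diagram, and its derivatives of any fixed order, are bounded by $C\mathsf M^C$.*
2. *A proposal $RJ_h^{\pm1}$, or a composition of two proposals with step $h/2$, differs from its Taylor polynomial of degree $N-1$ in $\varepsilon$ by at most $C\varepsilon^N\mathsf M^C$. The same holds after one or two differentiations in the noise. Each proposal changes $H$ by at most $Cd\,\varepsilon^N\mathsf M^C$.*
3. *If $C\varepsilon\mathsf M^C\le1$, the same Taylor bounds hold for $X_h$ as a function of $\overline W$.*

**Proof.** For a tree, apply (A1) from the leaves towards the terminal. For a general diagram, use (D3) with vectors of independent random signs, which have maximum norm one. This proves 1.

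A word has fixed length. By the chain rule, its derivatives in $\varepsilon^{1/D}$ and in the inputs are bounded by $C\mathsf M^C$. The derivatives of its energy change are sums of inner products of such vectors, which costs one factor $d$. Taylor's theorem, Theorem 7 and $H\circ J=H$ now give 2.

The rescaled integral form of (1) is polynomial in $\varepsilon$ and affine in $\overline W$. Under the condition in 3, its solution stays within distance one of $x$. Differentiating the equation and applying Gronwall's lemma gives the bounds. $\square$

**Lemma 9 (Changes of Gaussian variables).** *Let $\omega\sim N(0,I_n)$ and $\rho\ge1$, and put $\alpha=\mathbb P(\|\omega\|>\rho)$.*

1. *Suppose that, on the cube $\|\omega\|\le\rho$, the map $\Theta$ is $C^1$ and injective, and*
$$\big|\log|\det\nabla\Theta|-\tfrac12|\Theta|^2+\tfrac12|\omega|^2\big|\le\delta.\tag{11}$$
*Then $\mathrm{TV}(\Theta(\omega),\omega)\le\delta+\alpha$.*
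2. *Suppose that, on the cube of radius $\rho+1$, the maps $\Phi,\Phi'$ are within $1/4$ of the identity in $C^2$ and within $\delta$ of each other in $C^1$. Then $\mathrm{TV}(\Phi(\omega),\Phi'(\omega))\le Cn\rho\delta+2\alpha$.*

**Proof.** For any Borel set $E$, a change of variables gives

$$e^{-\delta}\,\mathbb P(\Theta(\omega)\in E,\ \|\omega\|\le\rho)\le\mathbb P(\omega\in E).$$

This proves 1.

For 2, we may assume $\delta\le1/4$. The contraction principle defines an injective map $\Theta=\Phi^{-1}\circ\Phi'$ on the smaller cube, with $\|\Theta-\mathrm{id}\|\le2\delta$ and $\|\nabla\Theta-I\|\le2\delta$. The left side of (11) is then at most $Cn\rho\delta$. Now apply 1 and $\Phi'=\Phi\circ\Theta$. $\square$

Expanding transition densities would produce higher and higher powers of $d$. We avoid this by expanding a map between the noises.

**Lemma 10 (Coupling of equal formal laws).** *Fix $x$, and let $\omega=(G,G')$ be a finite family of independent standard Gaussian vectors. Let $w,w'$ be power series with diagram coefficients and constant term $G$, whose moments agree modulo $\varepsilon^{N'}$. Then there is a formal map $\Theta=\mathrm{id}+O(\varepsilon)$ of the noise, with diagram coefficients, such that*

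$$w\circ\Theta=w'+O(\varepsilon^{N'})$$

*and the expression in (11) vanishes as a power series.*

**Proof.** We build $\Theta$ from flows of polynomial fields $V$ with $\nabla^*V=0$. Such flows preserve Gaussian moments and make the expression in (11) vanish.

Suppose that $w'-w\circ\Theta=\varepsilon^nY+O(\varepsilon^{n+1})$, with $1\le n<N'$. Equality of moments gives $\mathbb E[Y\cdot\nabla\varphi(G)]=0$ for all polynomials $\varphi$. So the polynomial $\sigma=\nabla_G^*Y$ satisfies $\mathbb E[\sigma\mid G]=0$.

The operator $\mathcal N=\nabla_{G'}^*\nabla_{G'}$ multiplies Hermite polynomials of degree $k$ in $G'$ by $k$. Choose a polynomial $\chi$ with $\chi(k)=1/k$ for $1\le k\le\deg\sigma$, and put $u=\chi(\mathcal N)\sigma$. Then $\mathcal Nu=\sigma$. By (D1), $u$ is a scalar diagram plus a constant.

Thus $V=(Y,-\nabla_{G'}u)$ has diagram components and $\nabla^*V=0$. Replacing $\Theta$ by $\Theta\circ\exp(\varepsilon^nV)$ increases $n$ by one. $\square$

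Let $\mathcal K_h$ and $\mathcal P_h$ be the kernels of the method and the diffusion.

**Theorem 11 (Local errors).** *Assume (A1). There are $a,\varepsilon_0>0$, depending only on $r$ and $(L_k)$, such that for $\varepsilon\le\varepsilon_0$ and $\|x\|\le\varepsilon^{-a}$,*

$$\mathrm{TV}\big(\mathcal K_h(x),\mathcal P_h(x)\big)\le Cd\,h^2,\qquad \mathrm{TV}\big(\mathcal K_h(x),\mathcal K_{h/2}^2(x)\big)\le Cd\,h^{r+1}.$$

**Proof.** Put $\rho=\varepsilon^{-a}$. Choose $a$, and then $\varepsilon_0$, so that each of the finitely many factors $C\rho^C$ below is at most $\varepsilon^{-1/2}$, and $\varepsilon_0^{1/2}\le1/4$.

By Gaussian tails and a union bound, the noise has maximum norm above $\rho$ with probability at most $Cd\,\varepsilon^N$. By Lemma 8, a rejection in either comparison has probability at most $Cd\,\varepsilon^{N-1}$. It therefore suffices to compare proposals with fixed signs. Total variation is unchanged if we pass to $\Lambda^{-1}$ times the scaled increments.

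For the first estimate, condition on $z_5,\dots,z_m$ and on the part of $\overline W$ that is independent of $G=(z_1,z_2)$. This fixes $z_3$ and $z_4$. The two scaled increments become maps of $G$, within $C\varepsilon\rho^C$ of the identity in $C^2$. By (10) and Lemma 8, they are within $C\varepsilon^5\rho^C$ of each other in $C^1$. Lemma 9(2) gives the bound $Cd\,\varepsilon^4$.

For the second estimate, let $w$ come from one full proposal and $w'$ from two half proposals. Scale both with the same $\varepsilon$, and regard both as functions of $2m$ Gaussian vectors. Their constant terms are linear in the noise, with scalar coefficients. By (5) and $e^{h\mathcal L/2}e^{h\mathcal L/2}=e^{h\mathcal L}$, their formal moments agree modulo $\varepsilon^{N-3}$. In particular the constant terms have equal covariance. After an orthogonal recombination of the vectors entering $w'$, both constant terms equal $G$.

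Apply Lemma 10 with $N'=N-3$, and truncate $\Theta$ below that order. On the cube of radius $\rho$, Lemma 8(1) gives $\|\nabla\Theta-I\|\le1/4$, so $\Theta$ is injective there.

Consider the $\varepsilon$-derivatives of the expression in (11). Each term is either a single trace of a product of matrices or a single inner product. These derivatives are therefore bounded by $Cd\rho^C$. By Taylor's theorem, (11) holds with $\delta=Cd\,\varepsilon^{N-3}\rho^C$. Lemma 9(1) gives

$$\mathrm{TV}(w,\,w\circ\Theta)\le Cd\,\varepsilon^{N-4}.$$

By Lemma 8, $w\circ\Theta$ and $w'$ are within $C\varepsilon^{N-3}\rho^C$ of each other in $C^1$. As maps of $G$, both are within $1/4$ of the identity in $C^2$. Conditioning on $G'$ and applying Lemma 9(2) gives

$$\mathrm{TV}(w\circ\Theta,\,w')\le Cd\,\varepsilon^{N-4}.$$

Since $N-4\ge2r+2$, the result follows. $\square$

**Proof of Theorem 2(b).** We may assume $\varepsilon\le\varepsilon_0$, as the claim is otherwise trivial. Put

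$$\eta_h(x)=\mathrm{TV}\big(\mathcal K_h(x),\mathcal P_h(x)\big),\qquad \Sigma(h)=\sum_{nh<T}\mathbb E\,\eta_h(X_{nh}).$$

Replacing the transitions one at a time, starting from the last, bounds the distance between the trajectories by $\Sigma(h)$.

By (A2), Markov's inequality and a union bound,

$$\mathbb P(\|X_t\|>\varepsilon^{-a})\le Cd\,h^{r+1}.$$

The first estimate of Theorem 11 then gives $\Sigma(h)\le CdTh$.

The identity $\mathcal K^2-\mathcal P^2=(\mathcal K-\mathcal P)\mathcal K+\mathcal P(\mathcal K-\mathcal P)$, used with step $h/2$, gives

$$\eta_h\le\mathrm{TV}(\mathcal K_h,\mathcal K_{h/2}^2)+\eta_{h/2}+\mathcal P_{h/2}\,\eta_{h/2}.$$

The second estimate of Theorem 11 therefore yields

$$\Sigma(h)\le CdTh^r+\Sigma(h/2).$$

Iterating this, and using $\Sigma(2^{-j}h)\to0$, proves the bound. $\square$

**Proof of Theorem 2(c).** Constants may now depend on $U$ and $T$, and we may again assume $\varepsilon\le\varepsilon_0$. On $[nh,(n+1)h)$, let $\widetilde X=(\widetilde Q,\widetilde P)$ solve (1) from $\widehat X_n$, and put $e_n=\widehat X_{n+1}-\widetilde X_{(n+1)h-}$. By (a), each of $\widehat X_n$, $\widetilde X_t$ and $X_t$ has law $\pi$.

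Let $D_n$ be the coefficient of $\varepsilon^8$ in the error (10) at step $n$. It has all moments, and by (5) it has mean zero given the past. If the inputs have maximum norm at most $\varepsilon^{-a}$ and the proposal is accepted, Lemma 8 gives

$$|e_n-\varepsilon^8D_n|\le C\varepsilon^9\mathsf M^C.$$

The complementary event has probability at most $C\varepsilon^{N-1}\le C\varepsilon^{72}$. By stationarity, $e_n$ is bounded in $L^8$. Hölder's inequality now gives $\|e_n-\varepsilon^8D_n\|_{L^4}\le C\varepsilon^9$. By Burkholder's inequality,

$$\Big\|\max_{nh\le T}\Big|\sum_{k<n}e_k\Big|\,\Big\|_{L^4}\le C\big(h^{-1/2}h^4+h^{-1}h^{9/2}\big)\le Ch^{7/2}.$$

The noise cancels in $\widetilde X-X$. So Gronwall's lemma gives, path by path,

$$\max_{nh\le T}|\widehat X_n-X_{nh}|\le\exp\Big(\int_0^T\big(2+\ell(\widetilde Q_t)+\ell(Q_t)\big)dt\Big)\,\max_{nh\le T}\Big|\sum_{k<n}e_k\Big| .$$

By Jensen's inequality and stationarity, the fourth moment of the exponential is at most $e^{8T}\int e^{8T\ell}d\pi$. Hölder's inequality finishes the proof. $\square$

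## 7. Examples: interacting double wells and sparse regression

**Double wells.** Let

$$U(q)=\lambda\sum_iq_i^4+\tfrac12\,q\cdot Kq,\qquad \lambda>0,\quad K=K^{\mathsf T},\quad\max_i\sum_j|K_{ij}|\le\kappa .$$

After rescaling, the experiment in [1] is the case $d=1$, $\lambda=1/3$, $K=-4$. The family also contains $\phi^4$ models on graphs of bounded degree, and mean-field models. Assumption (A1) holds uniformly in $d$.

Put $m_k=\max_i\mathbb E_\pi q_i^{2k}$. Integration by parts against $q_i^{2k-1}$, followed by Hölder's inequality, gives

$$4\lambda\,m_{k+1}\le\kappa\,m_k+(2k-1)\,m_{k-1}.$$

Together with $m_1^2\le m_2$, this bounds every $m_k$ in terms of $\lambda$ and $\kappa$. In equilibrium, (A2) therefore holds uniformly in $d$ and $T$. Part (c) applies with $\ell(q)=6\lambda|q|^2+\kappa$.

For the start $X_0=0$ used in [1], put $E_i=1+\frac12p_i^2+\lambda q_i^4$. Then

$$\mathcal LE_i^k\le C\Big(E_i^k+\sum_j|K_{ij}|E_j^k\Big).$$

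Gronwall's lemma gives (A2) on each bounded time interval, uniformly in $d$.

**Logistic regression.** Let

$$U(q)=\tfrac12|q|^2+\sum_j\log(1+e^{-a_j\cdot q}),$$

where the design matrix has absolute row and column sums at most $\kappa$. Then (A1) holds with constants that depend only on $\kappa$. Each coordinate of (1) is a damped linear oscillator with noise and bounded forcing. From $X_0=0$, (A2) thus holds uniformly in $d$ and $T$.

If $X_T$ is within $\delta$ of $\pi$ in total variation, parts (a) and (b) show that the chain is within $\delta+CdTh^r$ of $\pi$ at every step $n\ge T/h$.

## 8. Future work

- How short can the words be for orders four to six?
- Can local acceptance tests remove the factor $d$ for local observables, at every order?
- Does the construction extend to position-dependent friction, or to regression with a dense design matrix?
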